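\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\one}{\mathrm{one}}
\newcommand{\loo}{\mathrm{loo}}
\allowdisplaybreaks

\title{Solid Common Ground: Making Natural Latents Deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent label is \emph{natural} for several views of the data if the views are nearly independent given the label and each view says nearly as much about the label as all of them together. Wentworth and Lorell asked whether a randomized natural latent can always be replaced by a deterministic one with comparable error. We approach this question through the mutual information gain that Kong and Schoenebeck designed for co-training and forecast elicitation.

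For two views, we prove that a deterministic label loses at most a factor of $14$, with no additive term and no dependence on the alphabets. The best earlier constant that we recall, from an informal announcement, is about $96$.

For $n$ views, we settle whether the factor can be independent of $n$. It can: $61$ suffices for every $n$. If the label is only required to be insensitive to the loss of one view, it cannot: the best factor then lies between $\Omega(\sqrt n/\log n)$ and $30n^2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A label captures what two views have in common when it meets two conditions. The views should be independent given the label, which is the usual assumption in co-training~\cite{BM}. Also, either view alone should be as informative about the label as both views together. Wentworth and Lorell~\cite{WLmath,WL} call a label that approximately meets these conditions a \emph{natural latent}. They use natural latents to explain when two agents with different internal models must share a concept.

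Our running example is a bird survey. Each sighting produces a photograph $X_A$ and a sound recording $X_B$, and we would like to sort the sightings into species. We measure a proposed label $Y$ by its total violation of the two conditions:
\[
\Err(Y)=I(X_A;X_B\mid Y)+I(Y;X_B\mid X_A)+I(Y;X_A\mid X_B).
\]
The label may be \emph{soft}, meaning that it is still random once the photograph and the recording are known. A field guide, however, needs a \emph{hard} label $\Gamma=g(X_A,X_B)$. For a hard label the last two terms are the entropies $H(\Gamma\mid X_A)$ and $H(\Gamma\mid X_B)$, so a small error means that the species can be read off either view.

If some soft label has error zero, then so does a hard label, by the classical double Markov lemma~\cite{CK}. In 2025 Wentworth and Lorell~\cite{WLbounty} offered a bounty for an approximate version. In its linear form, their question is the following.

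\medskip
(*Two views) \emph{Is there an absolute constant $C$ such that a soft label with error $\epsilon$ always yields a hard label with error at most $C\epsilon$?}
\medskip

The obvious approaches fall short. Taking the most likely value of $Y$ and applying Fano's inequality brings in the size of the alphabet. Sampling $Y$ with randomness shared by the two views avoids the alphabet, but two forecasts at divergence $\epsilon$ can disagree with probability of order $\sqrt\epsilon$. Moreover, a soft label with tiny error can be very far from hard, since we can append to it any amount of noise that depends faintly on the data.

Natural latents are defined for any number of views, and a survey may have many cameras and microphones. This raises a second question.

\medskip
(**Many views) \emph{Can the constant also be independent of the number of views?}

\paragraph{Our contribution} We answer both questions. Section~\ref{sec:related} describes an earlier announcement concerning (*).

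\begin{description}
\item[Two views] For every label $Y$ there is a hard label $\Gamma$ with $\Err(\Gamma)\le 14\,\Err(Y)$ (Theorem~\ref{thm:two}). We assume nothing about the joint distribution of the views.

\item[Many views] The second condition has two versions for $n$ views~\cite{WLmath,WL}, and they give opposite answers to (**). If each single view should carry the label, the factor $61$ works for all $n$ (Theorem~\ref{thm:many}). If each set of $n-1$ views should carry the label, then polynomial growth in $n$ is necessary and sufficient (Theorem~\ref{thm:loo}). We do not determine the exponent.
\end{description}

\paragraph{Technical contribution} Kong and Schoenebeck~\cite{KS} find a latent label by maximizing a gain that is computed from two forecasts of it. Their analysis rests on the dual form of mutual information, which informally says that
\begin{align*}
\text{mutual information}\ \ge\ &\text{reward for agreeing on one sample}\\
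&-\text{penalty for agreeing on independent samples}.
\end{align*}
We use this idea twice. First, we change one exponent in their agreement measure. The maximizer of the resulting gain is a soft label $W$ of least error.

Second, we apply the dual form \emph{inside each class} of $W$. Any two classes of the maximizer supply a pair of functions, one of each view, whose correlation is about $1/2$ or more when the classes are close. This correlation does not fade as the classes approach each other. Hence two classes are either far apart or leave a constant amount of dependence unexplained. In both cases the error pays for confusing them, so $W$ is already almost hard. Shared randomness then removes the remaining softness at linear cost.

\subsection{Applications}

In co-training, Theorem~\ref{thm:two} produces hard hypotheses from soft ones. Suppose that some label has error $\epsilon$, and let $g_A(X_A)$ and $g_B(X_B)$ be the most likely values of $\Gamma$ given each view. Every distribution $p$ satisfies $1-\max p\le H(p)$, so both classifiers output $\Gamma$ with probability at least $1-14\epsilon$. The label $\Gamma$ also has the right amount of information. Indeed, the identity
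\[
H(\Gamma)-I(X_A;X_B)=H(\Gamma\mid X_A)+H(\Gamma\mid X_B)-I(X_A;X_B\mid\Gamma)
\]
places $H(\Gamma)$ within $14\epsilon$ of $I(X_A;X_B)$.

In information theory, common information is usually extracted from long blocks of independent samples. Corollary~\ref{cor:block} shows that blocks can reduce the error per sample by a factor of at most $14$.

In representation learning, Theorem~\ref{thm:second} gives a criterion for a good deterministic bottleneck~\cite{SS}. If a second noisy annotation of an instance adds little information to the first, then some function of the instance is nearly sufficient for the annotation and nearly determined by it.

\subsection{Related work}\label{sec:related}

\paragraph{Common information} G\'acs and K\"orner~\cite{GK} showed that mutual information usually cannot be extracted as a common variable. The double Markov lemma handles the exact case, and Hayashi and Zhao~\cite{HZ} recently studied its conditional and quantum versions. The three terms of $\Err$ are the coordinates of the region of tension of Prabhakaran and Prabhakaran~\cite{PP}. They also appear in the inequalities of Makarychev et al.~\cite{MMRV} and in Romashchenko's extraction theorem for strings~\cite{Rom}. The results for strings tolerate additive terms that grow with the input, whereas (*) allows no additive term.

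\paragraph{Learning and sampling} The agreement measure and the mutual information gain come from~\cite{KS}, which builds on the duality of Nguyen, Wainwright and Jordan~\cite{NWJ}. That paper assumes exact conditional independence and does not consider rounding. Our first-order condition is of the kind used for mixture likelihoods~\cite{Lindsay}. Here it takes the form of a hypercontractive inequality, whose connection with entropy is well known~\cite{AG,CC}. Taking the logarithm of a quadratic to control heavy tails follows Catoni~\cite{Catoni}.

Our rounding is the exponential race behind the strong functional representation lemma~\cite{LE} and the Poisson matching lemma~\cite{LA}. We analyze it with the softened race of~\cite{MMT} and obtain an overhead that vanishes as the label becomes predictable.

\paragraph{Earlier announcement} We recall an online announcement from 2026, by Lorell, of a computer-checked proof of (*) with constant $1771$. We also recall later improvements to about $96$, and a many-view version whose constant grows with $n$. As we remember it, that proof likewise starts from an optimal soft label and rounds it with an exponential race. We have not been able to consult this material, so these details are unverified, and we use no result from it. We claim priority neither for the existence of some constant in (*) nor for that outline. Our claims are the constant $14$, the short arguments that give it (Lemmas~\ref{lem:apart}--\ref{lem:round}), and the answers to (**).

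\section{Preliminaries}

Views and labels take finitely many values, and logarithms are natural. We write $\Delta_\Sigma$ for the set of distributions on $\Sigma$ and $D$ for KL divergence. Products and powers of vectors are taken entrywise. The squared Hellinger distance $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2^2$ satisfies $\Hel(p,q)\le D(p\|q)$.

\subsection{Mutual information gain}

The following lemma is the KL case of the bound on the $f$-mutual information gain. The function $k$ is called a \emph{distinguisher}.

\begin{lemma}[Dual form~\cite{NWJ,KS}]\label{lem:dual}
Let $Q$ be a distribution on $\Sigma_A\times\Sigma_B$ with marginals $a,b$ and mutual information $I_Q$. For every positive function $k$,
\[
I_Q\ge \E_Q[1+\log k]-\E_{a\otimes b}[k].
\]
\end{lemma}

\begin{proof}
Since $\log u\le u-1$, we have $\E_Q\log k-I_Q=\E_Q\log\frac{k\,(a\otimes b)}{Q}\le \E_{a\otimes b}[k]-1$.
\end{proof}

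Our distinguisher will be a positive quadratic. We bound its logarithm with the next claim, which is proved in the appendix.

\begin{claim}\label{claim:log}
For every real $x$, $\ \log(1+x+x^2/3)\ge x-2^{-5/3}|x|^{4/3}$.
\end{claim}

\subsection{Exponential races}\label{sec:race}

Let $S=(E_w)_{w\in\Sigma}$ be independent exponential variables of rate $1$. For $p\in\Delta_\Sigma$, give each $w$ in the support of $p$ the arrival time $E_w/p_w$. Let $T_p$ be the first arrival time and let $\Gamma_p$ be the winner. We use three standard facts:
\begin{itemize}
\item $\Gamma_p$ has distribution $p$;
\item $T_p$ is exponential of rate $1$ and is independent of $\Gamma_p$;
\item given $\Gamma_p=v$ and $T_p=t$, the arrival time of each $w\ne v$ is $t$ plus an exponential variable of rate $p_w$.
\end{itemize}

\section{Model}

The views are $X=(X_1,\dots,X_n)$ with $n\ge2$, and $X_{-i}$ denotes all views but the $i$th. A \emph{label} is any random variable $Y$ jointly distributed with $X$. It is \emph{hard} if it is a function of $X$. The dependence that $Y$ leaves unexplained is the conditional total correlation
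\[
\TC(X\mid Y)=\sum_i H(X_i\mid Y)-H(X\mid Y)\ge0 .
\]

\begin{definition}[Error of a label]
The \emph{single-view error} and the \emph{leave-one-out error} of $Y$ are
\[
\Err_{\one}(Y)=\TC(X\mid Y)+\sum_i I(Y;X\mid X_i),\qquad
\Err_{\loo}(Y)=\TC(X\mid Y)+\sum_i I(Y;X\mid X_{-i}).
\]
\end{definition}

For a hard label $\Gamma$, the summands are $H(\Gamma\mid X_i)$ and $H(\Gamma\mid X_{-i})$ respectively. For $n=2$, both errors equal $\Err$. In that case we call the views $X_A\in\Sigma_A$ and $X_B\in\Sigma_B$ and write $P$ for their joint distribution. We may assume that its marginals $P_A,P_B$ have full support, and we put $K=P/(P_A\otimes P_B)$.

\section{Two views: hardening the common ground}

We first find the best soft label by maximizing a gain. We then show that this label is almost hard, and finally we round it.

\subsection{Tempered gain}

\begin{definition}[Tempered gain]
Let $\Sigma$ be a finite set and let $\pi\in\Delta_\Sigma$ have full support. Predictors $h_A:\Sigma_A\to\Delta_\Sigma$ and $h_B:\Sigma_B\to\Delta_\Sigma$ are \emph{consistent} with $\pi$ if $\E h_A(X_A)=\E h_B(X_B)=\pi$. Their tempered gain is
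\[
\Gain(h_A,h_B,\pi)=3\,\E\log\sum_{y}\pi_y\left(\frac{h_A(X_A)(y)\,h_B(X_B)(y)}{\pi_y^2}\right)^{2/3}.
\]
\end{definition}

With exponent $1$ in place of $2/3$, the logarithm is the payment of the common ground mechanism in~\cite{KS}. The smaller exponent accounts for the last two terms of $\Err$.

For a label $W$, let $Q_w$ be the distribution of $(X_A,X_B)$ given $W=w$. Let $a_w,b_w$ be its marginals and $I_w$ its mutual information. Put $\alpha_w=a_w^{1/3}$ and $\beta_w=b_w^{1/3}$.

\begin{lemma}[Maximizer$\to$Best soft label]\label{lem:max}
There is a label $W$ that minimizes $\Err$ and whose Bayesian posterior predictors maximize the tempered gain. It can be chosen, together with a nonnegative matrix $M$ indexed by $\Sigma_A\times\Sigma_B$, so that:
\begin{enumerate}
\item[(i)] $(a^{2/3})^{\top}M\,b^{2/3}\le(\|a\|_1\|b\|_1)^{2/3}$ for all nonnegative vectors $a,b$;
\item[(ii)] for every $w$, we have $Q_w(x_A,x_B)=M(x_A,x_B)\,\alpha_w(x_A)^2\beta_w(x_B)^2$, and
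\[
M\beta_w^2=\alpha_w,\qquad M^{\top}\alpha_w^2=\beta_w;
\]
\item[(iii)] the pairs $(a_w,b_w)$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be any label, with prior $\pi$. Write $h_A$, $h_B$ and $r$ for its posteriors given $X_A$, given $X_B$, and given both views. By Bayes' rule, the three terms of $\Err(Y)$ are
\[
\E\log\frac{K(X_A,X_B)\,\pi_Y\,r(Y)}{h_A(Y)h_B(Y)},\qquad
\E\log\frac{r(Y)}{h_A(Y)},\qquad
\E\log\frac{r(Y)}{h_B(Y)}.
\]
Put $m=(h_Ah_B)^{2/3}\pi^{-1/3}$. Adding the three terms and applying the log-sum inequality gives
\begin{equation}\label{eq:gain}
\Err(Y)=I(X_A;X_B)+3\,\E\sum_y r(y)\log\frac{r(y)}{m(y)}
\ \ge\ I(X_A;X_B)-\Gain(h_A,h_B,\pi).
\end{equation}
Equality holds if $r$ is proportional to $m$ at every point of the support of $P$.

Let $\mathcal C$ be the convex hull of the matrices $(a\otimes b)^{2/3}$ with $a\in\Delta_{\Sigma_A}$ and $b\in\Delta_{\Sigma_B}$. This set is compact. For consistent predictors, $a_y=P_A\,h_A(\cdot)(y)/\pi_y$ and $b_y=P_B\,h_B(\cdot)(y)/\pi_y$ are distributions, and
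\begin{equation}\label{eq:mix}
\Gain(h_A,h_B,\pi)=3\,\E_P\log R+2H(X_A)+2H(X_B),\qquad
R=\sum_y\pi_y(a_y\otimes b_y)^{2/3}\in\mathcal C .
\end{equation}

Choose $R^*\in\mathcal C$ to maximize $\E_P\log R$. It is positive on the support of $P$. Write it as a finite combination $R^*=\sum_w\pi_w(a_w\otimes b_w)^{2/3}$, with positive weights and distinct pairs, and let $\alpha_w,\beta_w$ be the cube roots of $a_w,b_w$. Set $M=P/R^*$ on the support of $P$ and $M=0$ elsewhere.

Moving from $R^*$ toward $(a\otimes b)^{2/3}$ cannot increase the objective. Differentiating gives $(a^{2/3})^\top Mb^{2/3}\le1$ for all distributions $a,b$, which is (i) by homogeneity. The $\pi$-average of $(\alpha_w^2)^\top M\beta_w^2$ is $\sum MR^*=1$, so each of these numbers equals $1$. By (i) and the duality of $\ell_{3/2}$ and $\ell_3$, we have $\|M\beta_w^2\|_3\le1$. Since $\|\alpha_w^2\|_{3/2}=1$, equality holds in H\"older's inequality, and this forces $M\beta_w^2=\alpha_w$. In the same way, $M^\top\alpha_w^2=\beta_w$.

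Now define $W$ by
\[
\Pr[W=w,X_A=x_A,X_B=x_B]=\pi_w\,M(x_A,x_B)\,\alpha_w(x_A)^2\beta_w(x_B)^2 .
\]
Summing over $w$ gives $P$. The identities just proved show that $W$ has prior $\pi$ and conditional marginals $a_w,b_w$, so (ii) and (iii) hold. The posterior predictors of $W$ give $R=R^*$ in \eqref{eq:mix}, so they maximize the gain. Finally, the posterior of $W$ given both views is proportional to $\pi_w(a_w\otimes b_w)^{2/3}$, and hence to $m$. Thus \eqref{eq:gain} is an equality for $W$, and $W$ minimizes $\Err$.
\end{proof}

\subsection{The maximizer is almost hard}

The next lemma is the main step. Its right side stays fixed however close the two classes are.

\begin{lemma}[Close classes are dependent]\label{lem:apart}
Let $W$ be the label of Lemma~\ref{lem:max}. For all $w\ne w'$,
\[
\frac{I_w+I_{w'}}2+\frac18\min\big\{\Hel(a_w,a_{w'}),\ \Hel(b_w,b_{w'})\big\}\ \ge\ \frac{13}{240}.
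\]
\end{lemma}

\begin{proof}
We drop the subscript $w$ and use primes for $w'$. By (ii),
\[
s:=\langle\alpha^2,\alpha'\rangle=(\alpha^2)^\top M\beta'^2=\langle\beta,\beta'^2\rangle,\qquad
t:=\langle\alpha,\alpha'^2\rangle=(\alpha'^2)^\top M\beta^2=\langle\beta^2,\beta'\rangle .
\]
Put $d=2-s-t$. Expanding each expression shows that
\begin{equation}\label{eq:d}
d=\sum_{x_A}(\alpha-\alpha')^2(\alpha+\alpha')
=\sum_{x_B}(\beta-\beta')^2(\beta+\beta')
=(\alpha^2-\alpha'^2)^\top M(\beta^2-\beta'^2).
\end{equation}
By (iii), $d>0$. Since $u^2v+uv^2\ge2(uv)^{3/2}$ for $u,v\ge0$, we also have $d\le\Hel(a,a')$ and $d\le\Hel(b,b')$.

Define $\varphi=1-\alpha'/\alpha$ on the support of $a$ and $\psi=1-\beta'/\beta$ on the support of $b$, and let both be zero elsewhere. Our agreement measure for class $w$ is
\[
\xi(x_A,x_B)=\frac{\varphi(x_A)\,\psi(x_B)}{2d}.
\]
Define $\xi'$ in the same way with the two classes exchanged.

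\medskip
(1) \emph{Agreement on independent samples.} Direct calculation gives
\[
\E_a\varphi=1-s,\qquad \E_b\psi=1-t,\qquad \E_a\varphi^2=1-2s+t,\qquad \E_b\psi^2=1-2t+s .
\]
The first two numbers sum to $d$, and so do the last two. Each of the two products is therefore at most $d^2/4$, and
\begin{equation}\label{eq:indep}
\E_{a\otimes b}\,\xi\le\frac d8,\qquad \E_{a\otimes b}\,\xi^2\le\frac1{16}.
\end{equation}

(2) \emph{Agreement on one sample.} In the following sums over $(x_A,x_B)$, the vectors $\alpha,\alpha'$ are evaluated at $x_A$ and $\beta,\beta'$ at $x_B$. By (ii),
\begin{align*}
2d\,(\E_Q\xi+\E_{Q'}\xi')
&=\sum M\,(\alpha-\alpha')(\beta-\beta')(\alpha\beta+\alpha'\beta')\\
&=\frac12\sum M\,(\alpha^2-\alpha'^2)(\beta^2-\beta'^2)+\frac12\sum M\,(\alpha-\alpha')^2(\beta-\beta')^2 .
\end{align*}
The first sum on the last line is $d$ by \eqref{eq:d}, and the second is nonnegative. Hence
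\begin{equation}\label{eq:same}
\E_Q\xi+\E_{Q'}\xi'\ge\frac14 .
\end{equation}

(3) \emph{Tails.} Applying (i) to the vectors $a\varphi^2$ and $b\psi^2$ gives
\[
\E_Q|\varphi\psi|^{4/3}\le(\E_a\varphi^2\cdot\E_b\psi^2)^{2/3}\le(d/2)^{4/3}.
\]
Thus $\E_Q|\xi|^{4/3}\le4^{-4/3}$.

\medskip
We now apply Lemma~\ref{lem:dual} with the distinguisher $k=1+\xi+\xi^2/3$. By Claim~\ref{claim:log}, step (3) and \eqref{eq:indep},
\[
I_w\ \ge\ \E_Q\xi-2^{-5/3}\,\E_Q|\xi|^{4/3}-\E_{a\otimes b}\Big[\xi+\frac{\xi^2}3\Big]
\ \ge\ \E_Q\xi-2^{-13/3}-\frac d8-\frac1{48}.
\]
The same bound holds for $w'$. We average the two bounds and use \eqref{eq:same} and $2^{-13/3}<1/20$:
\[
\frac{I_w+I_{w'}}2+\frac d8\ \ge\ \frac18-\frac1{20}-\frac1{48}=\frac{13}{240}.\qedhere
\]
\end{proof}

For any label $W$, we name the three parts of its error:
\[
\epsilon_0=I(X_A;X_B\mid W),\qquad \epsilon_A=I(W;X_B\mid X_A),\qquad \epsilon_B=I(W;X_A\mid X_B).
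\]

\begin{definition}[Softness]
The softness of $W$ in view $A$ is $\delta_A=1-\E\sum_w\Pr[W=w\mid X_A]^2$. The softness $\delta_B$ is defined in the same way from $X_B$.
\end{definition}

\begin{lemma}[Best soft label$\to$Almost hard]\label{lem:soft}
The label of Lemma~\ref{lem:max} satisfies
\[
\delta_A\le\tfrac{120}{13}(3\epsilon_0+\epsilon_A),\qquad \delta_B\le\tfrac{120}{13}(3\epsilon_0+\epsilon_B).
\]
\end{lemma}

\begin{proof}
Let $W$ and $W'$ be independent draws from the posterior given $X_A$. Then $\delta_A=\Pr[W\ne W']$ and $\E I_W=\E I_{W'}=\epsilon_0$. By Lemma~\ref{lem:apart},
\[
\tfrac{13}{240}\,\delta_A\le\epsilon_0+\tfrac18\,\E\,\Hel(b_W,b_{W'}).
\]
Let $c$ be the distribution of $X_B$ given $X_A$, and let $e$ be its distribution given $(X_A,W)$. Then $\E D(e\|b_W)=\epsilon_0$ and $\E D(e\|c)=\epsilon_A$. Given $X_A$, the vectors $\sqrt{b_W}$ and $\sqrt{b_{W'}}$ are i.i.d. Their mean squared distance is twice their variance, which is at most twice their mean squared distance from $\sqrt c$. Therefore
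\[
\E\,\Hel(b_W,b_{W'})\le2\,\E\,\Hel(b_W,c)\le4\,\E\,\Hel(e,b_W)+4\,\E\,\Hel(e,c)\le4(\epsilon_0+\epsilon_A).
\]
This proves the bound on $\delta_A$. The bound on $\delta_B$ is symmetric.
\end{proof}

\subsection{Rounding the maximizer}

\begin{lemma}[Almost hard$\to$Hard]\label{lem:round}
For every label $W$ there is a hard label $\Gamma$ with
\[
\Err(\Gamma)\le\Err(W)+3\sqrt{\epsilon_A\delta_A}+3\sqrt{\epsilon_B\delta_B}.
\]
\end{lemma}

\begin{proof}
Take $S$ as in Section~\ref{sec:race}, independent of the views. Let $r$ be the posterior of $W$ given both views, and put $\Gamma=\Gamma_r$. Then $(X_A,X_B,\Gamma)$ has the same distribution as $(X_A,X_B,W)$. For each fixed value of $S$, the label $\Gamma$ is hard.

We first bound $H(\Gamma\mid X_A,S)$. Fix the views and a number $\lambda>1$. Let $p$ be the posterior of $W$ given $X_A$. Its support contains the support of $r$. An observer who knows $X_A$ and $S$ can forecast $\Gamma$ by
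\[
\hat p(w)=\frac{(p_w/E_w)^\lambda}{\sum_u(p_u/E_u)^\lambda}.
\]
Since $E_\Gamma=r_\Gamma T_r$, the log loss of this forecast is
\[
-\log\hat p(\Gamma)=\lambda\log\frac{r_\Gamma}{p_\Gamma}+\lambda(\log T_r-\log T_p)
+\log\Big(1+\sum_{u\ne\Gamma_p}\big(T_p\,p_u/E_u\big)^\lambda\Big).
\]
We take expectations over $S$. The first term gives $\lambda D(r\|p)$. The second gives zero, because $T_r$ and $T_p$ are both exponential of rate $1$. For the third, condition on $\Gamma_p=v$ and $T_p=t$. The summand of index $u\ne v$ then has mean
\[
\int_0^\infty p_u e^{-p_uz}\Big(\frac t{t+z}\Big)^\lambda dz\le\frac{p_u\,t}{\lambda-1}.
\]
Using $\log(1+z)\le z$, we see that the third term has mean at most $\sum_vp_v(1-p_v)/(\lambda-1)$.

Conditional entropy is at most the expected log loss of any forecast. Averaging over the views gives $H(\Gamma\mid X_A,S)\le\lambda\epsilon_A+\delta_A/(\lambda-1)$, and the infimum over $\lambda$ gives
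\begin{equation}\label{eq:race}
H(\Gamma\mid X_A,S)\le\epsilon_A+2\sqrt{\epsilon_A\delta_A}.
\end{equation}

Put $J_A=I(S;X_B\mid X_A,\Gamma)$. Since $S$ is independent of the views and $\Gamma$ is a function of $(X_A,X_B,S)$,
\[
H(\Gamma\mid X_A,S)=I(\Gamma,S;X_B\mid X_A)=\epsilon_A+J_A .
\]
So \eqref{eq:race} says that $J_A\le2\sqrt{\epsilon_A\delta_A}$. We also have
\[
I(X_A;X_B\mid\Gamma,S)\le I(X_A,S;X_B\mid\Gamma)=\epsilon_0+J_A .
\]
The same statements hold with $A$ and $B$ exchanged. The error of the hard label, averaged over $S$, is therefore at most
\[
\Err(W)+J_A+J_B+\min\{J_A,J_B\}\le\Err(W)+\tfrac32(J_A+J_B).
\]
Some value of $S$ does at least as well as the average.
\end{proof}

\begin{theorem}\label{thm:two}
For all views $X_A,X_B$ and every label $Y$, there is a hard label $\Gamma=g(X_A,X_B)$ with
\[
I(X_A;X_B\mid\Gamma)+H(\Gamma\mid X_A)+H(\Gamma\mid X_B)\le14\,\Err(Y).
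\]
\end{theorem}

\begin{proof}
Let $W$ be the label of Lemma~\ref{lem:max}. Put $\tau=\Err(W)\le\Err(Y)$ and $\rho=\epsilon_A+\epsilon_B$, so that $\epsilon_0=\tau-\rho$. By Cauchy--Schwarz and Lemma~\ref{lem:soft},
\[
\big(\sqrt{\epsilon_A\delta_A}+\sqrt{\epsilon_B\delta_B}\big)^2\le\rho\,(\delta_A+\delta_B)
\le\tfrac{120}{13}\,\rho\,(6\tau-5\rho)\le\tfrac{216}{13}\,\tau^2 .
\]
Lemma~\ref{lem:round} now gives a hard label with error at most $\big(1+3\sqrt{216/13}\big)\tau\le13.3\,\tau$.
\end{proof}

\begin{corollary}\label{cor:block}
Let $T_k$ be the least error of a hard label when the two views consist of $k$ independent copies of $(X_A,X_B)$. Then $kT_1/14\le T_k\le kT_1$.
\end{corollary}

The proof combines Theorem~\ref{thm:two} with the additivity of tension~\cite{PP}. It is given in the appendix.

\section{Many views}

Applying Theorem~\ref{thm:two} one view at a time would lose a factor at each step. We apply it only once, with the whole data as one view and the label itself as the other.

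\subsection{Second opinions}

Given $(X,Y)$, let $Y'$ be a fresh draw from the posterior of $Y$ given $X$. The \emph{value of a second opinion} is
\[
\eta=I(X;Y'\mid Y)=I(X;Y\mid Y').
\]

\begin{theorem}\label{thm:second}
For every pair $(X,Y)$ there is a function $\Gamma$ of $X$ with
\[
H(\Gamma\mid Y)+I(X;Y\mid\Gamma)\le30\,\eta .
\]
\end{theorem}

\begin{proof}
Regard $X$ and $Y$ as two views. Since $I(Y';Y\mid X)=0$, the label $Y'$ has error $2\eta$ for them. Theorem~\ref{thm:two} gives a function $g(X,Y)$ with error at most $28\eta$. Put $V=g(X,Y')$. As $(X,Y')$ has the same distribution as $(X,Y)$,
\[
I(X;Y'\mid V)+H(V\mid X)+H(V\mid Y')\le28\,\eta .
\]
The variable $V$ is a function of $(X,Y')$, and $Y$ is independent of $(Y',V)$ given $X$. Hence
\begin{align*}
H(V\mid Y)&=H(V\mid X)+I(V;X\mid Y)\le H(V\mid X)+\eta+H(V\mid Y'),\\
I(X;Y\mid V)&\le I(Y';Y\mid V)+I(X;Y\mid V,Y')\le I(X;Y'\mid V)+\eta .
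\end{align*}
Adding these gives $H(V\mid Y)+I(X;Y\mid V)\le30\eta$.

It remains to remove the randomness in $V$. Realize $Y'$ as a function of $X$ and a seed $S$ that is independent of $(X,Y)$. Then $H(V\mid Y,S)\le H(V\mid Y)$, and
\[
I(X;Y\mid V,S)=H(Y\mid V,S)-H(Y\mid X)\le H(Y\mid V)-H(Y\mid X)=I(X;Y\mid V).
\]
Fixing the best value of $S$ turns $V$ into the required function of $X$.
\end{proof}

We now return to $X=(X_1,\dots,X_n)$. The definition of total correlation gives, for any labels $Y$ and $V$,
\begin{equation}\label{eq:tc}
\TC(X\mid Y,V)=\TC(X\mid Y)+I(X;V\mid Y)-\sum_iI(X_i;V\mid Y).
\end{equation}
The next lemma is a version of the principle of Wentworth and Lorell~\cite{WL} that a label which explains the dependence among the views contains whatever they carry redundantly.

\begin{lemma}\label{lem:eta}
Every label satisfies $\eta\le\Err_{\one}(Y)/(n-1)$ and $\eta\le(n-1)\,\Err_{\loo}(Y)$.
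\end{lemma}

\begin{proof}
For any function $F$ of $X$,
\begin{equation}\label{eq:drop}
I(X;Y'\mid Y,F)=H(Y'\mid Y,F)-H(Y'\mid X)\le I(X;Y\mid F).
\end{equation}
Taking $F=X_i$ gives $\eta\le I(X_i;Y'\mid Y)+I(X;Y\mid X_i)$. By \eqref{eq:tc} with $V=Y'$, we have $\sum_iI(X_i;Y'\mid Y)\le\eta+\TC(X\mid Y)$. Summing over $i$ gives $n\eta\le\eta+\Err_{\one}(Y)$, which is the first bound.

For the second bound, the chain rule gives
\[
\eta=\sum_iI(X_i;Y'\mid Y,X_{<i})\le\sum_iI(X_i;X_{>i}\mid Y,X_{<i})+\sum_iI(X_i;Y'\mid Y,X_{-i}).
\]
In the first sum on the right, the last term is zero and each other term is at most $I(X_i;X_{-i}\mid Y)\le\TC(X\mid Y)$. By \eqref{eq:drop}, the second sum is at most $\sum_iI(X;Y\mid X_{-i})$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Replacing $Y$ by the hard label $\Gamma$ of Theorem~\ref{thm:second} increases each of $\Err_{\one}$ and $\Err_{\loo}$ by at most $30(n+1)\eta$.
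\end{lemma}

\begin{proof}
Put $h=H(\Gamma\mid Y)$ and $j=I(X;Y\mid\Gamma)$. For any function $F$ of $X$,
\[
H(\Gamma\mid F)=H(\Gamma\mid Y,F)+I(\Gamma;Y\mid F)\le h+I(X;Y\mid F).
\]
Two applications of \eqref{eq:tc} give
\[
\TC(X\mid\Gamma)\le\TC(X\mid Y,\Gamma)+(n-1)j\le\TC(X\mid Y)+h+(n-1)j .
\]
So either error grows by at most $(n+1)h+(n-1)j\le30(n+1)\eta$.
\end{proof}

\subsection{Single-view error: one constant for all $n$}

\begin{theorem}\label{thm:many}
For every $n\ge2$, all views $X_1,\dots,X_n$ and every label $Y$, there is a hard label $\Gamma$ with
\[
\TC(X\mid\Gamma)+\sum_iH(\Gamma\mid X_i)\le61\,\Err_{\one}(Y).
\]
\end{theorem}

\begin{proof}
The case $n=2$ is Theorem~\ref{thm:two}. For $n\ge3$, Lemmas~\ref{lem:eta} and~\ref{lem:transfer} give the factor $1+30\frac{n+1}{n-1}\le61$.
\end{proof}

\subsection{Leave-one-out error: polynomial growth}

Let $C_n$ be the least constant such that, for all views $X_1,\dots,X_n$ and every label $Y$, some hard label satisfies $\Err_{\loo}(\Gamma)\le C_n\,\Err_{\loo}(Y)$. When every view is weak, a soft label can respond slightly to each of them. A hard label has to jump somewhere, and this makes $C_n$ grow.

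\begin{theorem}\label{thm:loo}
$\displaystyle (1-o(1))\,\frac{\sqrt n}{50\log n}\le C_n\le30n^2$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:eta} and~\ref{lem:transfer} give $C_n\le1+30(n^2-1)\le30n^2$.

For the lower bound, let $n$ be large and put
\[
\theta=\sqrt{\frac{\log n}{4n}},\qquad B=(1-4\theta^2)^{n/2}\le n^{-1/2}.
\]
Let $Y$ be uniform on $\{-1,+1\}$. Given $Y$, let the views be independent bits with mean $\frac12+\theta Y$. Put $N=\sum_iX_i$.

\medskip
(1) \emph{The soft label has error at most $(1+o(1))B\log n$.} We have $\TC(X\mid Y)=0$. Let $u=\Pr[Y=1\mid X_{-i}]$. Bounding KL divergence by $\chi^2$ divergence gives
\[
I(Y;X_i\mid X_{-i})\le\frac{16\theta^2}{1-4\theta^2}\,\E[u(1-u)].
\]
Moreover, $\E[u(1-u)]\le\frac12\E\sqrt{u(1-u)}=\frac14(1-4\theta^2)^{(n-1)/2}$. Summing over $i$ gives
\[
\Err_{\loo}(Y)\le4n\theta^2(1-4\theta^2)^{(n-3)/2}=(1+o(1))B\log n .
\]

It remains to show that every hard label $\Gamma=g(X)$ has error at least $B\sqrt n/50$. Since $B\sqrt n\le1$, we may assume that $\TC(X\mid\Gamma)\le1/50$.

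\medskip
(2) \emph{The hard label predicts $Y$.} Given $\Gamma$, draw $\tilde X$ with independent coordinates and the same conditional marginals as $X$. By Pinsker's inequality, the distributions of $(X,\Gamma)$ and $(\tilde X,\Gamma)$ differ by at most $1/10$ on every event. A sum of $n$ independent bits has variance at most $n/4$, so Chebyshev's inequality gives
\[
\Pr\big[\,|N-\E[N\mid\Gamma]|\ge\tfrac{\theta n}2\,\big]\le\tfrac1{10}+o(1),\qquad
\Pr\big[\,|N-\tfrac n2-\theta nY|\ge\tfrac{\theta n}2\,\big]=o(1).
\]
Thus the sign of $\E[N\mid\Gamma]-n/2$, which is a function of $\Gamma$, equals $Y$ with probability at least $9/10-o(1)$.

\medskip
(3) \emph{The hard label cuts many edges of the cube.} Take independent uniform $\omega_i\in[0,1]$ and let $X_i^\pm=\mathbf 1\{\omega_i\le\frac12\pm\theta\}$. Then $X^\pm$ has the distribution of $X$ given $Y=\pm1$. Both points lie on the uniformly random monotone path that switches the coordinates on in increasing order of $\omega_i$.

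Let $L$ be the set of integers $k$ with $|k-n/2|\le\frac32\theta n$. By step (2), with probability at least $4/5-o(1)\ge1/2$, both points have Hamming weight in $L$ and $g(X^-)\ne g(X^+)$. Let $m_k=\binom nk(n-k)=\binom n{k+1}(k+1)$ be the number of edges between weights $k$ and $k+1$, and let $e_k$ be the number of these on which $g$ changes. A union bound along the path gives
\begin{equation}\label{eq:cut}
\sum_{k:\ k,k+1\in L}\frac{e_k}{m_k}\ge\frac12 .
\end{equation}

(4) \emph{Each cut edge is costly.} Here $D$ and $H$ denote the binary divergence and entropy. For $q\in[\frac12,\frac12+\frac32\theta]$ we have
\[
D(q\,\|\,\tfrac12+\theta)\le D(\tfrac12\,\|\,\tfrac12+\theta)=-\tfrac12\log(1-4\theta^2).
\]
Indeed, the left side is convex in $q$. At the right endpoint it is at most $\theta^2/(1-4\theta^2)\le2\theta^2$, and at the left endpoint it is at least $2\theta^2$. The standard bound $\binom nk\ge e^{nH(k/n)}/\sqrt{2n}$ \cite[Lemma 17.5.1]{CT} and symmetry now give
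\[
\Pr[N=k]\ge\frac B{2\sqrt{2n}}\qquad\text{for all }k\in L .
\]
If $k,k+1\in L$, then $m_k\ge\frac n4\max\{\binom nk,\binom n{k+1}\}$. So every point of weight $k$ or $k+1$ has probability at least $B\sqrt n/(8\sqrt2\,m_k)$.

A cut edge in direction $i$ whose endpoints have probabilities $p$ and $p'$ contributes $(p+p')H\big(\frac p{p+p'}\big)\ge\min\{p,p'\}$ to $H(\Gamma\mid X_{-i})$. By \eqref{eq:cut},
\[
\sum_iH(\Gamma\mid X_{-i})\ge\frac{B\sqrt n}{16\sqrt2}\ge\frac{B\sqrt n}{50}.
\]
Comparing this with step (1) proves the lower bound.
\end{proof}

\section{Conclusion and discussion}

Randomness in a natural latent is worth at most a constant factor, for any number of views, as long as each view is required to carry the label. The reason is that the maximizer of the tempered gain cannot keep two nearly identical classes unless the views remain dependent within them, and the mutual information gain detects that dependence. Under the leave-one-out requirement, randomness can be worth a polynomial factor.

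Two quantitative questions remain. We do not expect $14$ or $61$ to be optimal, and we do not know where between $1/2$ and $2$ the growth exponent of $C_n$ lies. There is also an algorithmic question. The rounding step needs only the posterior of the optimal label, but we have not studied the time or the number of samples needed to find that label. It would be useful to know whether the approximate maximizers found by training two predictors on the tempered gain can be rounded equally well.

\begin{thebibliography}{99}
\small
\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 1976.
\bibitem{BM} A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
\bibitem{CC} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geometric and Functional Analysis}, 2009.
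\bibitem{Catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 2012.
\bibitem{CT} T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{CK} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{GK} P. G\'acs and J. K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory}, 1973.
\bibitem{HZ} M. Hayashi and J. Zhao. Sufficient algebras for conditional double Markovity. arXiv:2611.37023, 2026.
\bibitem{KS} Y. Kong and G. Schoenebeck. Water from two rocks: maximizing the mutual information. \emph{EC}, 2018. arXiv:1802.08887.
\bibitem{LA} C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. \emph{IEEE Transactions on Information Theory}, 2021.
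\bibitem{LE} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 2018.
\bibitem{Lindsay} B. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 1983.
\bibitem{MMT} C. Maddison, A. Mnih and Y. W. Teh. The concrete distribution: a continuous relaxation of discrete random variables. \emph{ICLR}, 2017.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. \emph{Communications in Information and Systems}, 2002.
\bibitem{NWJ} X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Transactions on Information Theory}, 2010.
\bibitem{PP} V. Prabhakaran and M. Prabhakaran. Assisted common information with an application to secure two-party sampling. \emph{IEEE Transactions on Information Theory}, 2014.
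\bibitem{Rom} A. Romashchenko. Extracting the mutual information for a triple of binary strings. \emph{IEEE Conference on Computational Complexity}, 2003.
\bibitem{SS} D. Strouse and D. Schwab. The deterministic information bottleneck. \emph{Neural Computation}, 2017.
\bibitem{WLmath} J. Wentworth and D. Lorell. Natural latents: the math. \emph{LessWrong}, 2023.
\bibitem{WLbounty} J. Wentworth and D. Lorell. \$500 bounty problem: are (approximately) deterministic natural latents all you need? \emph{LessWrong}, 2025.
\bibitem{WL} J. Wentworth and D. Lorell. Natural latents: latent variables stable across ontologies. arXiv:2509.03780, 2025.
\end{thebibliography}

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Claim~\ref{claim:log}]
The quadratic $1+x+x^2/3$ is always positive. Let $F(x)$ be the left side of the claim minus the right side, and let $t$ be the real cube root of $x$. Then $F(0)=0$ and
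\[
F'(x)=t\left[\frac{2^{1/3}}3-\frac{t^2(1+x)}{(1+x)(2+x)+1}\right].
\]
It suffices to show that the bracket is nonnegative, since $F$ is then minimized at $0$. Consider the second fraction in the bracket. Its denominator is $3+3x+x^2>0$.
\begin{itemize}
\item For $x\le-1$, the fraction is at most $0$.
\item For $-1<x<0$, its denominator is at least $1$ and its numerator is at most $|x|^{1/2}(1-|x|)\le\frac2{3\sqrt3}<\frac{2^{1/3}}3$.
\item For $x\ge0$, the fraction is at most $t^2/(2+t^3)$. This is at most $2^{1/3}/3$, by the AM--GM inequality applied to $2$, $t^3/2$ and $t^3/2$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
Labeling each copy separately gives $T_k\le kT_1$. For the other direction, write $\mathbf A=(A_1,\dots,A_k)$ and $\mathbf B=(B_1,\dots,B_k)$ for the two views. Let $\Gamma$ be any label for them, and put $Y_j=(\Gamma,A_{<j},B_{<j})$. The chain rule gives
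\[
I(\mathbf A;\mathbf B\mid\Gamma)\ge\sum_jI(A_j;B_j\mid Y_j).
\]
Since the copies are independent,
\[
I(\Gamma;\mathbf B\mid\mathbf A)=\sum_jI(\Gamma,A_{-j},B_{<j};B_j\mid A_j)\ge\sum_jI(Y_j;B_j\mid A_j),
\]
and the same holds with the views exchanged. So the error of $\Gamma$ is at least the sum over $j$ of the error of $Y_j$ as a label for $(A_j,B_j)$. By Theorem~\ref{thm:two}, each of these errors is at least $T_1/14$.
\end{proof}

\end{document}
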